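# Transfer entropy in linear Gaussian networks from motifs of all orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transfer entropy between two nodes depends on the network around them. For a first-order autoregressive network with coupling matrix $C$ and independent unit Gaussian noise, Novelli, Atay, Jost and Lizier expressed the pairwise transfer entropy through motifs with at most four links, up to a remainder $\mathcal O(\|C\|^6)$. Here the expansion is obtained to all orders for the same model, as an explicit signed count of closed walks. One formula covers pairwise, conditional and collective transfer entropy, with finite or infinite histories. In terms of the spectral norm, the term of order $2n$ is at most $\|C\|^{2n}$ in absolute value, whatever the size of the network. The series converges for every stable network with $\|C\|\le1$, including every stable symmetric network, and the threshold $1$ cannot be raised. For all other stable networks, a reweighting of the same terms converges geometrically. For $\|C\|\le r<1$, an explicit truncation has worst-case error within a factor $8$ of the best obtainable from these closed walks up to the same length. The sixth-order terms show that closing a triangle with positive weights can lower the transfer entropy.

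## I. Introduction

A basic problem about dynamics on networks is to predict statistical dependencies between nodes from the wiring. Transfer entropy (TE) [2] measures a directed dependency: how much a source improves the prediction of a target beyond the target's own past. For Gaussian processes it is half the Granger causality computed with the same histories [3]. Since TE is routinely used to infer links, it matters which other parts of the network contribute to it.

Novelli, Atay, Jost and Lizier [1] answered this question at weak coupling for a vector autoregressive (VAR) process. Their main result, Eq. (18) of [1], writes the pairwise TE as seven weighted motif counts plus $\mathcal O(\|C\|^6)$. It does not give the higher terms, the size of the remainder, or a range of couplings in which the expansion converges. Conditional and collective TE are proposed there as future work.

Related motif expansions are known for neural complexity [4], for information storage [5] and, to all orders, for covariances [6]. Information transfer within small motifs was studied in [7]. Granger causality can also be computed exactly from a Riccati equation [8], although this does not identify the contributing motifs. Recently, Menesse et al. [9] expanded symmetric Gaussian information measures over closed walks on the correlation graph.

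Both [1] and [9] use the logarithmic series for a covariance or correlation matrix, which diverges if an eigenvalue exceeds $2$. This is restrictive for time series. The covariance of a long history of one node with self-loop weight $r$ has an eigenvalue near $(1-r)^{-2}$, so the series for its entropy already fails at $r=0.3$.

This work derives the complete motif expansion and its range of validity (Section III). Theorem 1 gives every term, a remainder bound independent of network size and history length, the sharp norm threshold for convergence, and a resummation for every stable network. Theorem 2 determines the best accuracy of a truncation up to a constant factor. Theorem 3 bounds the error summed over all sources of a target. Section IV recovers the formula of [1], adds the sixth order, and treats conditional and collective TE.

The walk counting belongs to the tradition of path analysis [10, 11] and Gaussian walk sums [12]. The rule that selects the walks is d-connection [13], whose formulation for walks is developed in [14]. Lemma 1 below is a variant of these ideas. The main step is Lemma 2, which shows that a rescaled Kalman recursion preserves a matrix ball at complex coupling. It uses the feedback property of contractions familiar from Redheffer's work [15]. Complex continuation of filters has been used to prove analyticity of entropy rates [16], and the passage from zero-free regions to Taylor approximations follows Barvinok [17].

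## II. Transfer entropy on networks of coupled Gaussians

Consider the stationary VAR(1) process on $N$ nodes

$$\boldsymbol Z(t+1)=\boldsymbol Z(t)\,C+\boldsymbol\varepsilon(t).\tag{1}$$

Here $\boldsymbol Z(t)$ is a row vector, $C_{ij}\in\mathbb R$ is the weight of the link $i\to j$, and the $\varepsilon_i(t)$ are independent standard Gaussians. The network is always assumed *stable*, meaning that $C$ has spectral radius below one. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The covariance of $\boldsymbol Z(t)$ is

$$\Omega=\sum_{j\ge0}(C^j)^TC^j.\tag{2}$$

A *site* $(i,t)$ stands for the variable $Z_i(t)$. The target site is $y=(Y,1)$, and sites with $t\le0$ are *past* sites. For any set $\mathcal S$ of past sites, finite or infinite, let $\sigma_{\mathcal S}$ be the conditional variance of $Z_Y(1)$ given the variables in $\mathcal S$. For disjoint sets $\mathcal X,\mathcal S$ of past sites, the TE is

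$$T=I\big(Z_{\mathcal X};Z_Y(1)\mid Z_{\mathcal S}\big)=\tfrac12\ln\frac{\sigma_{\mathcal S}}{\sigma_{\mathcal S\cup\mathcal X}}.\tag{3}$$

The *pairwise* TE of [1], from $X\ne Y$ with history length $1\le k\le\infty$, is the case

$$\mathcal X=\{(X,0)\},\qquad \mathcal S=\{(Y,t):-k<t\le0\}.\tag{4}$$

Enlarging $\mathcal S$ gives conditional TE. Enlarging $\mathcal X$ gives collective TE or a longer source history.

For finite $\mathcal S$, the variance $\sigma_{\mathcal S}$ is computed by the Kalman recursion. Let $S=S_t$ be the set of nodes $i$ with $(i,t)\in\mathcal S$, and let $U=U_t$ be its complement. Let $P_t$ be the covariance of $\boldsymbol Z(t)$ given the sites of $\mathcal S$ before time $t$, and $\widetilde P_t$ the covariance given those up to and including time $t$. Then

$$\begin{aligned}\widetilde P_t&=\big[(P_t)_{UU}-(P_t)_{US}(P_t)_{SS}^{-1}(P_t)_{SU}\big]\oplus0_S,\\ P_{t+1}&=I+C^T\widetilde P_tC.\end{aligned}\tag{5}$$

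We have $P_t=\Omega$ for all sufficiently early $t$, and $\sigma_{\mathcal S}=(P_1)_{YY}$.

## III. Expanding the transfer entropy to all orders

We first identify the Taylor coefficients of the TE with walk counts, and then bound them. The counts are given in Eq. (7), and the results are collected in Theorems 1–3.

### A. Counting walks

A *walk* is a sequence of sites in which consecutive times differ by $\pm1$. Sites may repeat. A step between $(i,t)$ and $(j,t+1)$, in either direction, has weight $C_{ij}$. The weight $w(\gamma)$ of a walk $\gamma$ is the product over its $|\gamma|$ steps.

An interior visit is a *collider* if both neighbouring visits are earlier in time. Let $c(\gamma)$ be the number of colliders at past sites. A walk is *open* given $\mathcal S$ if each interior visit to a past site is a collider exactly when that site belongs to $\mathcal S$.

**Lemma 1.** *Let $\mathcal S$ be finite, let $t\le1$, and replace $C$ by $zC$. The Taylor series of $(P_t)_{ab}$ at $z=0$ is $\sum_\gamma(-1)^{c(\gamma)}w(\gamma)z^{|\gamma|}$. The sum runs over the open walks from $(a,t)$ to $(b,t)$ whose interior visits are earlier than $t$, including the walk of length zero when $a=b$.*

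*Proof.* Denote this matrix of formal series by $W_t=I+E_t$. For $t\le0$, define $\widetilde W_t$ in the same way, except that interior visits at time $t$ are allowed and both endpoints must lie in $U_t$. Its other entries are zero.

In a walk counted by $\widetilde W_t$, every interior visit at time $t$ is a collider. It therefore lies in $S_t$ and carries a factor $-1$. Cutting at these visits gives, with $E=E_t$,

$$(\widetilde W_t)_{UU}=I+E_{UU}-E_{US}(I+E_{SS})^{-1}E_{SU}.$$

Next, delete the first and last steps of a walk of positive length counted by $W_{t+1}$. The new endpoints were non-colliders, so they lie in $U_t$. What remains is an arbitrary walk counted by $\widetilde W_t$. Hence $W_{t+1}=I+z^2C^T\widetilde W_tC$.

Thus $W_t$ and $P_t$ both satisfy (5) with coupling $zC$, and both equal $I$ modulo $z^2$. The recursion determines $P_{t+1}$ modulo $z^{2n+2}$ from $P_t$ modulo $z^{2n}$. Induction on $n$, for all $t$ at once, gives $W_t=P_t$. ∎

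A *loop* is a walk of positive length from $y$ to $y$ whose sites other than $y$ are all past sites. Let $s(\gamma)$ be its number of returns to $y$, including the final one. By Lemma 1, $\sigma_{\mathcal S}-1$ is the signed sum over open loops with $s=1$. Its $s$-th power is the corresponding sum over open loops with $s$ returns. Therefore, as Taylor series,

$$\ln\sigma_{\mathcal S}=\sum_{\gamma\ \text{open loop}}\frac{(-1)^{c(\gamma)+s(\gamma)-1}}{s(\gamma)}\,w(\gamma)\,z^{|\gamma|}.\tag{6}$$

When (6) is inserted into (3), only the loops that are open for exactly one of $\mathcal S$ and $\mathcal S\cup\mathcal X$ remain. We call them *admissible*. They are characterised by two rules.

1. At past sites outside $\mathcal X$, a visit is a collider exactly when the site lies in $\mathcal S$.
2. The loop visits $\mathcal X$. Either none of these visits is a collider, and we set $\chi(\gamma)=1$, or all of them are, and we set $\chi(\gamma)=-1$.

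The motif count of order $2n$ is

$$\boxed{\;T^{[2n]}=\frac12\sum_{\substack{\gamma\ \text{admissible}\\|\gamma|=2n}}\chi(\gamma)\,\frac{(-1)^{c(\gamma)+s(\gamma)-1}}{s(\gamma)}\,w(\gamma).\;}\tag{7}$$

Loops have even length, and a loop of length $2n$ stays at times $t\ge1-n$. So (7) is a finite sum even when $\mathcal X$ or $\mathcal S$ is infinite. It is a homogeneous polynomial of degree $2n$ in $C$.

### B. Bounding the terms

Fix a real matrix $A$ with $\|A\|\le1$, and put $C=\sqrt u\,A$ for $0<u<1$. Introduce

$$R_t=I-(1-u)P_t,\qquad \widetilde R_t=I-(1-u)\widetilde P_t.$$

**Lemma 2.** *For finite $\mathcal S$, these matrices extend analytically to the complex disc $|u|<1$, where*

$$\|R_t\|\le|u|,\qquad\|(\widetilde R_t)_{UU}\|\le|u|.$$

*Proof.* With $R=R_t$, the recursion (5) becomes

$$\begin{aligned}\widetilde R_t&=\big[R_{UU}+R_{US}(I-R_{SS})^{-1}R_{SU}\big]\oplus I_S,\\ R_{t+1}&=u\big(I-A^TA+A^T\widetilde R_tA\big).\end{aligned}\tag{8}$$

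Suppose that $\|R\|\le|u|<1$, so that the inverse exists. For a complex vector $v$ indexed by $U$, put $v'=(I-R_{SS})^{-1}R_{SU}v$. Then $R$ maps $(v,v')$ to $((\widetilde R_t)_{UU}v,\,v')$. Consequently

$$\|(\widetilde R_t)_{UU}v\|^2+\|v'\|^2\le|u|^2\big(\|v\|^2+\|v'\|^2\big).$$

This gives $\|(\widetilde R_t)_{UU}\|\le|u|$, and hence $\|\widetilde R_t\|\le1$.

The real matrix

$$V=\begin{pmatrix}(I-A^TA)^{1/2}\\A\end{pmatrix}$$

is an isometry, and $R_{t+1}=u\,V^T(I\oplus\widetilde R_t)V$. Thus $\|R_{t+1}\|\le|u|$. Both steps also preserve analyticity.

It remains to start the recursion. The series $\Omega=\sum_ju^j(A^j)^TA^j$ converges on the disc. Its partial sums are obtained by iterating (5) with $S=\emptyset$ from $P=I$, for which $R=uI$. The bound therefore holds for every partial sum, and so for $\Omega$. ∎

In particular, $q_{\mathcal S}(u)=(1-u)\sigma_{\mathcal S}$ satisfies $|q_{\mathcal S}-1|\le|u|$. The factor $1-u$ cancels in (3). For finite $\mathcal X$ and $\mathcal S$, the TE therefore extends to the analytic function

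$$\tau(u)=\tfrac12\big[\ln q_{\mathcal S}(u)-\ln q_{\mathcal S\cup\mathcal X}(u)\big]=\sum_{n\ge1}t_nu^n,\qquad|u|<1,\tag{9}$$

where $t_n$ is the count (7) evaluated at $A$. We claim that

$$|\operatorname{Im}\tau(u)|\le\pi/2,\qquad|t_n|\le1.\tag{10}$$

The first bound holds because both functions $q$ have positive real part.

The second follows from Rogosinski's argument [18]. For either $q$, the function $f=-\ln q=\sum_{n\ge1} f_nu^n$ takes values in the convex set

$$\{\xi+i\eta:\ |\eta|<\pi/2,\ \xi>-\ln(2\cos\eta)\},$$

which is the image of the disc $|q-1|<1$ under $-\ln$. The same is then true of the average

$$F(u^n)=\frac1n\sum_{j=0}^{n-1}f(e^{2\pi ij/n}u).$$

Hence $1-e^{-F}$ maps the unit disc into itself, fixes $0$, and has derivative $f_n$ there. Schwarz's lemma gives $|f_n|\le1$, and so $|t_n|\le1$.

For infinite $\mathcal X$ or $\mathcal S$, discard the sites before time $-\ell$ and let $\ell\to\infty$. Each coefficient is eventually constant and all are bounded by one, so the functions (9) converge locally uniformly. For real $0<u<1$ the conditional variances also converge, because orthogonal projections onto increasing subspaces converge. Thus, for arbitrary $\mathcal X$ and $\mathcal S$, the function $\tau(u)=\sum_nt_nu^n$ equals the TE on $0<u<1$ and satisfies (10).

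### C. The expansion and its accuracy

For any stable network, the following quantity is finite:

$$\kappa(C)=\max_{|\zeta|\le1}\|C(I-\zeta C)^{-1}\|.\tag{11}$$

We can now state the main result.

**Theorem 1.** *Let $C$ be stable, and let $\mathcal X,\mathcal S$ be any disjoint sets of past sites. Then $|T^{[2n]}|\le\|C\|^{2n}$ for all $n\ge1$, and the following hold.*

*(a) If $\|C\|\le1$, then*

$$T=\sum_{n=1}^\infty T^{[2n]}.\tag{12}$$

*If $\|C\|\le r<1$, then for every $n\ge1$,*

$$\Big|T-\sum_{m=1}^nT^{[2m]}\Big|\le\frac{r^{2n+2}}{1-r^2}.\tag{13}$$

*(b) For every $r>1$, there is a stable network of norm $r$ for which the pairwise series diverges.*

*(c) For every $\kappa>0$, there are $\theta\in(0,1)$ and real weights $\Lambda_{nm}$, determined by $\kappa$ alone, such that whenever $\kappa(C)\le\kappa$,*

$$\Big|T-\sum_{m=1}^n\Lambda_{nm}T^{[2m]}\Big|\le\frac{2\theta^{n+1}}{1-\theta}.\tag{14}$$

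*Moreover, every stable network satisfies*

$$T=\lim_{\delta\downarrow0}\sum_{n=1}^\infty\frac{T^{[2n]}}{\Gamma(1+\delta n)}.\tag{15}$$

*Proof.* Take any positive $r\ge\|C\|$ and put $A=C/r$. By homogeneity, $T^{[2n]}=t_nr^{2n}$, so (10) gives the bound on the terms. If $r<1$, then $T=\tau(r^2)$, which gives (12) and (13). Part (c) and the boundary case $\|C\|=1$ are proved in Appendix A. The example for (b) is in Section IV A. ∎

For symmetric $C$, and more generally for normal $C$, the norm equals the spectral radius. For such networks, (12) holds throughout the stability region.

Near $r=1$, the bound (13) is improved by damping the retained terms. The resulting accuracy is optimal up to a constant that depends on neither $n$ nor $r$.

**Theorem 2.** *Let $0<r<1$ and $n\ge1$. If $\|C\|\le r$, then for any disjoint sets $\mathcal X,\mathcal S$ of past sites,*

$$\Big|T-\sum_{m=1}^n\frac{1-r^{4(n+1-m)}}{1-r^{4(n+1)}}\,T^{[2m]}\Big|\le2\operatorname{artanh}r^{2n+2}.\tag{16}$$

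*Conversely, consider any approximation to the pairwise TE that depends on the entries of $C$ only through the weights of loops of length at most $2n$. Its worst-case error, over networks of all sizes with $\|C\|\le r$, is at least $\frac14\operatorname{artanh}r^{2n+2}$.*

The proof is in Appendix B.

When a target has many weak inputs, each TE is small, and a bound on a single absolute error says little. The next result controls the total error over all sources, relative to the weighted in-degree of the target.

**Theorem 3.** *Let $\|C\|\le r<1$ and fix any set $\mathcal S$ of past sites. For $X\in U_0$, let $T_X$ be the TE with $\mathcal X=\{(X,0)\}$, and put $d_Y=\sum_{X\in U_0}C_{XY}^2$. Then $\sum_XT_X^{[2]}=d_Y/2$, and for every $n\ge1$,*

$$\sum_{X\in U_0}\Big|T_X-\sum_{m=1}^nT_X^{[2m]}\Big|\le\frac{8(n+1)^2r^{2n}}{(1-r^2)^3}\,d_Y.\tag{17}$$

The proof is in Appendix C.

## IV. Examples and discussion

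### A. Directed links and chains

Consider a chain $v_\ell\to\dots\to v_1\to v_0$ with $X=v_1$, $Y=v_0$ and all weights equal to $r>0$. Its matrix is nilpotent, hence stable, and has norm $r$.

Each noise variable reaches $Y$ at exactly one time. The pair $(Z_X(0),Z_Y(1))$ is therefore independent of the past of $Y$. For every $k$, the pairwise TE is

$$T=\tfrac12\ln\big(1+r^2+\dots+r^{2\ell}\big).\tag{18}$$

For a single link, $T^{[2n]}=(-1)^{n-1}r^{2n}/(2n)$. The series diverges for $r>1$, which proves Theorem 1(b).

For $\ell=n-1\ge1$, Eq. (18) gives $T^{[2n]}=-\frac12(1-\frac1n)r^{2n}$. So the bound $|T^{[2n]}|\le\|C\|^{2n}$ cannot be improved, uniformly in $n$, by more than a factor two.

### B. In-degrees and the first three orders

Consider the pairwise TE. Let $B$ be $C$ with row $Y$ set to zero. Let $b$ be the column vector with $b_j=C_{jY}$ for $j\ne X,Y$ and $b_X=b_Y=0$. Put

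$$G=B^TB,\qquad H=B^TGB,$$

$$\alpha=C_{XY},\quad p=G_{XX},\quad d=b^Tb,\quad g=G_{XY},\quad h=(Gb)_X.$$

Here $p$ is the weighted in-degree of the source from nodes other than $Y$, and $d$ is that of the target from nodes other than $X,Y$. The quantity $g$ counts common parents of $X$ and $Y$, and

$$h=\sum_{i\ne Y}\sum_{j\ne X,Y}C_{iX}C_{ij}C_{jY}.$$

For $k\ge3$, Appendix D gives

$$T^{[2]}=\tfrac12\alpha^2,\tag{19a}$$

$$T^{[4]}=-\tfrac14\alpha^4+\tfrac12\alpha^2(p-d)+\alpha h,\tag{19b}$$

$$\begin{aligned}T^{[6]}={}&\tfrac16\alpha^6-\tfrac12\alpha^4(p-d)-\alpha^3h\\&+\tfrac12\alpha^2\big(H_{XX}-b^TGb-pd+d^2-g^2\big)\\&+\alpha\big((Hb)_X-g\,(Gb)_Y-dh\big)+\tfrac12h^2.\end{aligned}\tag{19c}$$

The first two lines already hold for $k\ge2$, and they are the formula of [1]. Its motifs (c) and (e) make up the term in $p$, and motif (d) is the term in $d$. Motifs (f), (g) and (b) are the parts of $\alpha h$ with $i=j$, with $i=X$, and with all other $i$. By Theorem 1, the remainder in that formula is at most $\|C\|^6/(1-\|C\|^2)$ whenever $\|C\|<1$.

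At order six, the in-degree effect reaches one step further upstream. Two-step walks into the source enter with a positive sign through $H_{XX}$. Inputs to the target's other parents enter with a negative sign through $b^TGb$. The term in $pd$ shows that the two in-degrees interact.

### C. Clustered motifs

The term $\frac12h^2$ is the only one in (19) that survives without a link $X\to Y$. It is the confounding contribution whose appearance at order six was noted in [1].

For positive weights, the clustered motifs of order four all raise the TE. This does not persist at order six. Take the triangle $i\to X$, $i\to Y$, $X\to Y$, without self-loops. Compare it with the network in which $i$ is split into two separate parents with the same link weights.

The two networks have the same $T^{[2]}$ and $T^{[4]}$. In the triangle, $T^{[6]}$ is smaller by

$$\tfrac12\alpha^2g^2=\tfrac12C_{XY}^2C_{iX}^2C_{iY}^2.$$

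Closing this triangle therefore lowers the TE at sufficiently weak coupling. The reason is that $Z_Y(0)$ already reveals part of $Z_X(0)$ through the common parent. In (7), this appears as a collider at $(Y,0)$.

### D. Conditional and collective transfer entropy

Let $\mathcal X$ consist of the values at time $0$ of a set $J$ of nodes. Let $\mathcal S$ consist of the last $k\ge2$ values of a disjoint set $W$ of nodes containing $Y$. Put

$$d_J=\sum_{j\in J}C_{jY}^2,\qquad d'=\sum_{j\notin J\cup W}C_{jY}^2,$$

$$\xi_i=\sum_{j\in J}C_{ij}C_{jY},\qquad\eta_i=\sum_{j\notin J\cup W}C_{ij}C_{jY}.$$

A loop of length four either returns to $y$ twice or descends once to time $-1$. It has no collider at a past site. Equation (7) thus gives

$$T^{[2]}=\tfrac12d_J,\qquad T^{[4]}=-\tfrac14d_J^2-\tfrac12d_Jd'+\tfrac12\sum_{i\notin W}\big(\xi_i^2+2\xi_i\eta_i\big).\tag{20}$$

If $\mathcal X$ also contains the source values at time $-1$, then $\frac12\sum_{i\in J}\eta_i^2$ is added to $T^{[4]}$. With longer source histories, indirect paths therefore contribute already at order four.

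Conditioning on a site removes the loops that pass through it as a non-collider. From order six onwards, it can also admit loops that have a collider there. This confirms the expectation in [1] that conditioning both removes and creates contributing motifs, and it identifies them.

### E. Further remarks

The pairwise count $T^{[2n]}$ is the same for all $k\ge n$. For $\|C\|\le r<1$, Eq. (13) then shows that history length $k$ gives the infinite-history TE to within $2r^{2k+2}/(1-r^2)$.

Independent noises with unequal standard deviations $s_i>0$ are covered by rescaling the nodes. This leaves the TE unchanged and replaces $C_{ij}$ by $s_iC_{ij}/s_j$.

The series (12) is summed in order of loop length. Absolute convergence of the sum over individual loops is not asserted.

## V. Conclusion

For linear Gaussian VAR(1) networks with independent noise, the motif counts (7) determine the pairwise, conditional and collective TE of every stable network. Their ordinary sum converges when $\|C\|\le1$, and their reweighted sums converge throughout the stability region. The error bounds do not grow with the number of nodes or the history length.

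The best constant in the bound on individual terms lies between $\frac12$ and $1$ and has not been determined. The factor $8$ in Theorem 2 may also be reducible. Continuous-time and nonlinear dynamics are not covered by these results.

## Appendix A: Continuation to all stable networks

Let $\kappa(C)\le\kappa$. On square-summable functions of the sites $(i,t)$, $t\in\mathbb Z$, define

$$(Lf)(j,t+1)=\sum_iC_{ij}f(i,t).$$

Since $\|L^n\|=\|C^n\|$, the operator $L$ has spectral radius below one. For real $z\in[-1,1]$, the process with coupling $zC$ has covariance operator

$$\Sigma(z)=(I-zL)^{-1}(I-zL^T)^{-1}.$$

**Analytic continuation.** Let $D$ be the set of points $z=x+\beta$ with $x\in[-1,1]$ and complex $|\beta|<1/(4\kappa)$. Put $F=(I-xL)^{-1}$ and $M=LF$. The Fourier transform in time shows that $\|M\|\le\kappa$. Since $I-zL=(I-\beta M)(I-xL)$, the operator $\Sigma(z)$ is analytic on $D$, and

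$$\Sigma(z)=F\,(I-\beta M)^{-1}(I-\beta M^T)^{-1}F^T.$$

The product of the two middle factors differs from $I$ by at most $(4/3)^2-1=7/9$ in norm. As $F$ is real, every complex vector $v$ satisfies

$$\operatorname{Re}\,v^*\Sigma(z)v\ge\tfrac29\|F^Tv\|^2\ge\tfrac29(1+\|C\|)^{-2}\|v\|^2.\tag{A1}$$

Every principal block $\Sigma_{\mathcal{SS}}$, finite or infinite, is therefore boundedly invertible. Hence

$$\sigma_{\mathcal S}(z)=\Sigma_{yy}-\Sigma_{y\mathcal S}\Sigma_{\mathcal{SS}}^{-1}\Sigma_{\mathcal Sy}$$

is analytic on $D$ and equals the conditional variance on $[-1,1]$.

Let $e_y$ be the unit vector at $y$, and take $v=e_y-\Sigma_{\mathcal{SS}}^{-1}\Sigma_{\mathcal Sy}$. Then $\sigma_{\mathcal S}=v^*\Sigma v$, so $\operatorname{Re}\sigma_{\mathcal S}>0$ by (A1). Conjugation by the sign $(-1)^t$ sends $L$ to $-L$, so $\sigma_{\mathcal S}$ is even in $z$.

It follows that

$$\tau_C(u)=\tfrac12\big[\ln\sigma_{\mathcal S}(\sqrt u)-\ln\sigma_{\mathcal S\cup\mathcal X}(\sqrt u)\big]$$

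is analytic on $\mathcal D=\{z^2:z\in D\}$, with $|\operatorname{Im}\tau_C|\le\pi/2$ and $\tau_C(1)=T$. Section III B, applied at small $u>0$, shows that its Taylor coefficients are the $T^{[2n]}$. The domain $\mathcal D$ depends only on $\kappa$. It is bounded, star-shaped about $0$, symmetric under conjugation, and contains $[0,1]$.

**Proof of (14).** Let $\psi$ be the Riemann map from the unit disc onto $\mathcal D$ with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, $\psi$ has real coefficients, and $\theta=\psi^{-1}(1)$ lies in $(0,1)$.

Write $\tau_C(\psi(\zeta))=\sum_{j\ge1}a_j\zeta^j$. For $0<\varrho<1$,

$$a_j\varrho^j=\frac1\pi\int_{-\pi}^{\pi}\operatorname{Im}\tau_C\big(\psi(\varrho e^{i\varphi})\big)\sin j\varphi\,d\varphi,$$

so $|a_j|\le2$. Also $a_j=\sum_{m\le j}T^{[2m]}\,[\zeta^j]\psi^m$, where $[\zeta^j]$ extracts the coefficient of $\zeta^j$. Truncating $T=\sum_ja_j\theta^j$ after $n$ terms proves (14), with

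$$\Lambda_{nm}=\sum_{j=m}^n\theta^j\,[\zeta^j]\psi(\zeta)^m.$$

**Proof of (15).** We use Mittag-Leffler's theorem [21]: as $\delta\downarrow0$, the entire functions $E_\delta(x)=\sum_{n\ge0}x^n/\Gamma(1+\delta n)$ converge to $1/(1-x)$, uniformly on compact subsets of $\mathbb C\setminus[1,\infty)$. On a contour in $\mathcal D$ that winds once around $[0,1]$, this gives

$$\sum_{n\ge1}\frac{T^{[2n]}}{\Gamma(1+\delta n)}=\frac1{2\pi i}\oint\tau_C(\zeta)E_\delta(1/\zeta)\frac{d\zeta}\zeta\;\longrightarrow\;\frac1{2\pi i}\oint\frac{\tau_C(\zeta)}{\zeta-1}\,d\zeta=T.$$

**The case $\|C\|=1$.** Take $A=C$ in Section III B. Parseval's identity and the first bound in (10) give $\sum_nt_n^2\le\pi^2/2$, so $t_n\to0$.

Fatou's theorem [20] states that a power series whose coefficients tend to zero converges at every point of the unit circle across which it continues analytically. The function $\tau_C$ provides this continuation at $u=1$. By Abel's theorem, the sum there is $\tau_C(1)=T$. This completes the proof of Theorem 1. ∎

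## Appendix B: Proof of Theorem 2

**Upper bound.** We use the classical $L^1$ approximation of the conjugate Poisson kernel [19], and include the calculation. Put $A=C/r$, $x=r^2$, $\nu=n+1$, and

$$\mu_m=\frac{x^m-x^{2\nu-m}}{1-x^{2\nu}},\qquad K(\varphi)=\sum_{m\ge1}x^m\sin m\varphi-\sum_{m=1}^{n}\mu_m\sin m\varphi.$$

The difference in (16) equals

$$\sum_{m\ge1}t_mx^m-\sum_{m=1}^nt_m\mu_m=\lim_{\varrho\uparrow1}\frac1\pi\int_{-\pi}^{\pi}\operatorname{Im}\tau(\varrho e^{i\varphi})K(\varphi)\,d\varphi.$$

By (10), its absolute value is at most $\frac12\int_{-\pi}^\pi|K|$.

We have $\mu_0=1$, $\mu_\nu=0$, and $(1+x^2)\mu_m=x(\mu_{m-1}+\mu_{m+1})$. Multiplying out gives

$$(1-2x\cos\varphi+x^2)K(\varphi)=x\mu_n\sin\nu\varphi.$$

Since $\mu_n>0$, the function $K$ has the sign of $\sin\nu\varphi$. This sign has Fourier series $\frac4\pi\sum_{j\text{ odd}}j^{-1}\sin j\nu\varphi$. Therefore

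$$\int_{-\pi}^\pi|K|=4\sum_{j\text{ odd}}\frac{x^{j\nu}}j=4\operatorname{artanh}x^\nu,$$

which proves (16).

**Lower bound.** Take the chain of Section IV A with $\ell>n$ links. On the same nodes, take a second network that keeps only the $n$ links nearest to $Y$.

A loop of length at most $2n$ and nonzero weight uses only these $n$ links. The approximation therefore takes the same value on both networks. By (18), their TEs differ by

$$\tfrac12\ln\frac{1-r^{2\ell+2}}{1-r^{2n+2}},$$

and one of the two errors is at least half of this. Letting $\ell\to\infty$ shows that the worst-case error is at least

$$-\tfrac14\ln(1-r^{2n+2})\ge\tfrac14\operatorname{artanh}r^{2n+2}.\qquad∎$$

## Appendix C: Proof of Theorem 3

We may assume $r>0$. We first show that

$$\sum_{X\in U_0}|T_X^{[2m]}|\le4m^2r^{2m-2}d_Y.\tag{C1}$$

For $m=1$, Eq. (7) gives $T_X^{[2]}=C_{XY}^2/2$. For $m\ge2$ we may assume that $\mathcal S$ is finite, since only sites at times $t\ge1-m$ enter the count.

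Put $A=C/r$, $a=(A_{XY})_{X\in U_0}$ and $Q=(1-u)(\widetilde P_0)_{UU}$. Conditioning on the additional site $(X,0)$ gives

$$q_{\mathcal S}-q_{\mathcal S\cup\{(X,0)\}}=u\,\frac{(Qa)_X^2}{Q_{XX}}.$$

This holds for real $0<u<1$. It extends to the disc because Lemma 2 gives $\|Q-I\|\le|u|$.

On the circle $|u|=\varrho$, we have $|Q_{XX}|\ge1-\varrho$ and $\|Qa\|\le(1+\varrho)\|a\|$. Both functions $q$ lie in the disc $|q-1|\le\varrho$, where the logarithm has Lipschitz constant $(1-\varrho)^{-1}$. The functions (9) for the different sources thus satisfy

$$\sum_X|\tau_X(u)|\le\frac\varrho2\Big(\frac{1+\varrho}{1-\varrho}\Big)^2\|a\|^2.$$

Apply Cauchy's coefficient formula to each $\tau_X$ with $\varrho=(m-1)/(m+1)$, and sum over $X$:

$$\sum_X|t_{X,m}|\le\frac{m^2}2\Big(1+\frac2{m-1}\Big)^{m-1}\|a\|^2\le\frac{e^2}2m^2\|a\|^2.$$

Since $\|a\|^2=d_Y/r^2$ and $e^2<8$, this proves (C1).

Finally, sum (C1) over $m=n+1+j$ with $j\ge0$. Using $m\le(n+1)(j+1)$ and

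$$\sum_{j\ge0}(j+1)^2r^{2j}=\frac{1+r^2}{(1-r^2)^3}\le\frac2{(1-r^2)^3},$$

we obtain (17). ∎

## Appendix D: Derivation of the motifs up to order six

Write $\mathcal O_j$ for terms of degree at least $j$ in $C$. For $k\ge3$, iterating (5) gives, on the nodes other than $Y$,

$$\widetilde P:=\widetilde P_0=I+G+H-Ge_Ye_Y^TG+\mathcal O_6.$$

Hence

$$\begin{aligned}\widetilde P_{XX}&=1+p+H_{XX}-g^2+\mathcal O_6,\\(\widetilde Pb)_X&=h+(Hb)_X-g\,(Gb)_Y+\mathcal O_7.\end{aligned}$$

The weights into $Y$ from the other nodes form the vector $\alpha e_X+b$. Conditioning on $(X,0)$ gives

$$\sigma_{\mathcal S}-\sigma_{\mathcal S\cup\mathcal X}=\alpha^2\widetilde P_{XX}+2\alpha(\widetilde Pb)_X+\frac{(\widetilde Pb)_X^2}{\widetilde P_{XX}},$$

$$\sigma_{\mathcal S\cup\mathcal X}=1+b^T\widetilde Pb-\frac{(\widetilde Pb)_X^2}{\widetilde P_{XX}}=1+d+b^TGb+\mathcal O_6.$$

The ratio of these two quantities is $\zeta=\alpha^2+\zeta_4+\zeta_6+\mathcal O_8$, where

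$$\begin{aligned}\zeta_4&=\alpha^2(p-d)+2\alpha h,\\ \zeta_6&=\alpha^2\big(H_{XX}-g^2-b^TGb-pd+d^2\big)+2\alpha\big((Hb)_X-g(Gb)_Y-dh\big)+h^2.\end{aligned}$$

Expanding $2T=\ln(1+\zeta)$ yields

$$2T^{[2]}=\alpha^2,\qquad2T^{[4]}=\zeta_4-\tfrac12\alpha^4,\qquad2T^{[6]}=\zeta_6-\alpha^2\zeta_4+\tfrac13\alpha^6,$$

which is (19).
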